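# How many states are enough? A shot-noise law for quantum linear regression, uniform in shots and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum extreme learning machine is usually trained by pseudoinverting a matrix of measured frequencies. For $n$ training states and $N$ shots per state, Lo Monaco et al. proved that the mean-squared error is asymptotically a squared bias of order $N^{-2}$ plus a variance of order $(Nn)^{-1}$. Their theorem keeps the dimensions fixed and requires $n/\log N\to\infty$, a condition they expected to be unnecessary. We remove both restrictions. We first bound the moments of the empirical pseudoinverse at their natural scale, for every $N$. We then bound the remainder of the bias–variance decomposition with absolute constants. At fixed dimension, we reduce the error term to the optimal order $1/(Nn^2)$ by identifying the complete $1/n$ correction. For a tight rank-one measurement with $m$ outcomes and Haar-random training states, the averaged law holds with relative error $O(\sqrt{m/n}\,\log n)$, in every dimension and for all $N$ simultaneously. An example shows that it can fail when $n$ is proportional to $m$.

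## I. Introduction

Quantum extreme learning machines (QELMs) measure their inputs with a fixed device and learn a linear function of the outcome probabilities [1]. These probabilities have to be estimated, so training consumes two resources: the number $n$ of states and the number $N$ of shots spent on each. Noise in the features biases least squares, as is familiar from errors-in-variables models [2]. It also creates small singular values in the feature matrix, which training then inverts.

Lo Monaco, Lorenzo, Ferraro, Paternostro, Palma and Innocenti [3] quantified the resulting prediction error $\Delta\hat o$. For a measurement with $m$ outcomes in dimension $d$, their main theorem reads

$$
\mathbb E[\Delta\hat o^2]=\frac{b_N^2}{N^2}+\frac{V_N}{Nn}+O\!\left(\frac1{N^2n}+\frac{m}{N^{3/2}n}+\frac{m}{Nn^{3/2}}+\frac{m^2}{Nn^2}\right),\tag{1}
$$

with explicit coefficients $b_N,V_N$. It leaves three questions open.

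The first concerns large $N$. Equation (1) is proved for $N,n\to\infty$ with $n/\log(2+N)\to\infty$, because nearly singular realizations are bounded by a term proportional to $n(Nm)^{2m}e^{-u_0n}$. The authors expected that this condition could be dropped.

The second concerns dimension, since the constants in (1) depend on $d$ and $m$. For symmetric designs, the sufficient condition of Ref. [3] for stable inverses is $n\gg m^3\max\{d^2,d^4/N\}$. For mutually unbiased bases this is at least $d^8$.

The third concerns accuracy. A truncated calculation in a Gaussian reference model [3] suggests a smaller error than (1). At fixed $N$, the $1/n$ correction was not identified.

We answer all three for the multinomial model and the unregularized estimator. None of our error bounds restricts $N$. The error term suggested by the Gaussian model is correct, and we find the $1/n$ correction. For mutually unbiased bases and Haar-random training states, $n\gg d^2\log^2d$ suffices for the averaged law to hold in relative error.

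Subsequent work has described the error peaks at $m=d^2$ and $m=n$ by random-matrix methods [4] and has introduced a different estimator without a bias floor [5]. Hu and Gao computed learning curves with the replica method [6]. Meyer et al. derived asymptotic risk curves under an inverse-moment assumption [7]. To our knowledge, none of these works bounds the expected error of the pseudoinverse uniformly in $N$.

Classical results do not supply such a bound either. Expected-risk bounds for least squares rely on small-ball conditions that discrete features violate [8]. Standard tail bounds for the smallest singular value contain an additive term that cannot be integrated against inverse powers [9]. In general misspecified regression, linearizing least squares beyond dimension $\sqrt n$ calls for a bias correction [10].

Our proofs borrow several ideas. The decomposition of the error, its coefficients, and the use of integer minors come from Ref. [3]. Our coordinates are those of the eigentask analysis of Hu et al. [11]. We also use the Helly argument of scenario optimization [12], a classification of near-kernel vectors by coordinate decay in the spirit of Ref. [13], and leave-one-out methods [14,15].

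Section II fixes the model, and Sec. III states the bound on the pseudoinverse. Section IV contains the bias–variance theorems, and Sec. V applies them to symmetric measurements. All proofs are in the Supplemental Materials.

## II. Quantum linear regression

A POVM with $m\ge2$ outcomes is applied to $n\ge3$ fixed training states. Their probability vectors $p_i$ are the columns of $P\in\mathbb R^{m\times n}$. The columns of the frequency matrix $\hat P$ are independent, with $N\hat p_i\sim\mathrm{Mult}(N,p_i)$.

The labels are $y=P^Tw$, where $w$ is an ideal readout for the target observable. A test state $\sigma$ has probability vector $p_\sigma\in\operatorname{im}P$, which is automatic for spanning training states. As in (1), labels and test probabilities are exact, and

$$
\Delta\hat o=y^T\hat P^+p_\sigma-w^Tp_\sigma .
$$

The expectation $\mathbb E$ runs over all training shots, including rank-deficient realizations. We write $\langle x_i\rangle=n^{-1}\sum_ix_i$ for training averages, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

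*Population quantities —* Let $\bar p=\langle p_i\rangle$, discarding outcomes with $\bar p_\alpha=0$, and let $\Sigma_i=\operatorname{diag}(p_i)-p_ip_i^T$. Set

$$
S=\langle p_ip_i^T\rangle,\qquad D=\operatorname{diag}(\bar p),\qquad \bar\Sigma=\langle\Sigma_i\rangle=D-S,\qquad G=S+\bar\Sigma/N .
$$

The expected training loss is minimized by $w_N=G^{-1}Sw$, whose residuals are $r_i=y_i-w_N^T\hat p_i$. Written without Schur complements, the decomposition of Ref. [3] is

$$
\Delta\hat o=-\frac{b_N}N+\hat L+\hat R,\qquad b_N=w^T\bar\Sigma G^{-1}p_\sigma,\qquad \hat L=\big\langle (p_\sigma^TG^{-1}\hat p_i)\,r_i\big\rangle .\tag{2}
$$

Here $\mathbb E\hat L=0$, and the first identity defines $\hat R$. The variance coefficient in (1) is

$$
V_N=\big\langle (p_i^TG^{-1}p_\sigma)^2\,w_{\rm eff}^T\Sigma_iw_{\rm eff}\big\rangle ,
$$

where $w_{\rm eff}$ minimizes $v^T\bar\Sigma v$ subject to $P^Tv=y$.

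## III. Moments of the empirical pseudoinverse

The number of training states we need is governed by

$$
K=\max\Big\{\max_\alpha\frac1{\bar p_\alpha},\ \max_ip_i^TS^+p_i\Big\},\qquad \Lambda=\max_{i,\alpha}\frac{p_{i\alpha}}{\bar p_\alpha},\qquad \varepsilon=\frac{K(\Lambda+\log n)\log n}{n}.
$$

The effective dimension $K\ge m$ is large if an outcome is rare or a state has high leverage. The parameter $\Lambda\in[1,K]$ measures how strongly one state can favor one outcome. For the Haar-random training sets of Sec. V, $K\le2m$ and $\Lambda=O(\log n)$ with high probability.

**Theorem 1 (Pseudoinverse moments).** There is an absolute constant $C_\star$ with the following property. If $q\ge1$ and $n\ge C_\star q\,(m\Lambda+K\log^2n)$, then for every $N\ge1$,

$$
\big(\mathbb E\|\hat P^+\|^q\big)^{1/q}\le2\sqrt{NK/n}.
$$

This is the natural scale. If $\bar p$ is uniform and $P$ has rank below $m$, the smallest eigenvalue of $\mathbb E[\hat P\hat P^T]$ is $n/(Nm)$.

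The worst-case bound on $\|\hat P^+\|$ grows as $N^m$, and two different mechanisms suppress such values. With many shots, anticoncentration makes near-singularity polynomially unlikely in $N$. With few shots, integrality forces a near-kernel vector to involve many outcomes, and many columns then have a chance to exclude it.

## IV. Bias–variance decomposition at arbitrary shot count

*Remainder control in any dimension —* Let $\lambda$ be the smallest nonzero eigenvalue of $D^{-1/2}SD^{-1/2}$, and define

$$
\nu^2=\frac1{1+(N-1)\lambda},\qquad s^2=\frac{w^TDw_N}{N}\le\frac{w^TDw}{N}.
$$

The number $\nu^2\in[1/N,1]$ measures the relative noise in the weakest signal direction, and $s$ is the scale of the residuals.

We allow $\sigma$ to be drawn from any ensemble independent of the shots. Let $\tau$ and $\tau_*$ be the trace and the largest eigenvalue of $G^{-1}\mathbb E_\sigma[p_\sigma p_\sigma^T]$.

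**Theorem 2 (Uniform remainder bound).** If $\varepsilon\le c$, then for every $N\ge1$, every target and every test ensemble,

$$
\mathbb E_\sigma\mathbb E[\hat R^2]\le Cs^2\left[\frac{\varepsilon\tau}{n}+\varepsilon^2\Big(\frac\tau N+\nu^2\tau_*\Big)\right].\tag{3}
$$

In particular, for a single test state, where $\tau=\tau_*=p_\sigma^TG^{-1}p_\sigma$,

$$
\left|\sqrt{\mathbb E[\Delta\hat o^2]}-\sqrt{b_N^2/N^2+\mathbb E[\hat L^2]}\right|\le Cs\sqrt\tau\left(\sqrt{\varepsilon/n}+\varepsilon\nu\right).
$$

The hypothesis involves neither $N$ nor $\lambda$, so a weak signal does not raise the threshold on $n$.

*Sharp expansion at fixed dimension —* Define

$$
c_N=N\Big\langle p_\sigma^TG^{-1}\,\mathbb E\big[(\hat p_i\hat p_i^T-\mathbb E[\hat p_i\hat p_i^T])\,G^{-1}\hat p_i\,r_i\big]\Big\rangle .
$$

**Theorem 3 (No growth condition).** Suppose that $K\le K_0$, $\lambda\ge\lambda_0>0$ and $\|w\|_\infty\le w_0$. There is an $n_0$, depending only on $K_0$, such that for all $n\ge n_0$ and all $N\ge1$ we have $c_N=O(1)$ and

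$$
\mathbb E[\Delta\hat o^2]=\frac{b_N^2}{N^2}+\mathbb E[\hat L^2]+\frac{2b_Nc_N}{N^2n}+O\Big(\frac1{Nn^2}\Big).\tag{4}
$$

Moreover,

$$
\mathbb E[\Delta\hat o^2]=\frac{b_N^2}{N^2}+\frac{V_N}{Nn}+O\Big(\frac1{N^2n}+\frac1{Nn^2}\Big).\tag{5}
$$

The implicit constants depend only on $K_0,\lambda_0,w_0$.

The conditioning assumptions of Ref. [3] imply these hypotheses (Sec. SM4), so (5) contains (1). At the crossover $N\asymp n$, with nonvanishing coefficients, the relative error improves from $n^{-1/2}$ to $n^{-1}$. Since $\hat L$ is an average of independent terms, (4) gives the full $1/n$ correction at every fixed $N$.

## V. Resource scaling for symmetric measurements

Take the effects $\mu_\alpha=(d/m)|\psi_\alpha\rangle\langle\psi_\alpha|$, where the $\psi_\alpha$ form a projective 2-design in dimension $d\ge2$. Let $\overline{\rm MSE}$ be the average of $\mathbb E[\Delta\hat o^2]$ over a Haar-random pure test state and an independent Haar-random rank-one projector as target.

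Put $S_0=\mathbb E_\sigma[p_\sigma p_\sigma^T]$. We call a set of pure training states a *$\delta$-design* if $(1-\delta)S_0\preceq S\preceq(1+\delta)S_0$. For exact 2-designs, Ref. [3] evaluates the averages of the two leading terms in (1) as

$$
\mathcal B=\frac{(d-1)(d+2)^2}{(d+1)[N+d(d+2)]^2},\qquad \mathcal V=\frac{(d-1)(d+2)}{d(d+1)}\,\frac{1+(d^2-1)\beta^2}{Nn},
$$

where $\beta=N/[N+d(d+2)]$.

**Theorem 4 (Relative-error law).** For a $\delta$-design with $\delta,\varepsilon\le c$, and every $N\ge1$,

$$
\left|\frac{\overline{\rm MSE}}{\mathcal B+\mathcal V}-1\right|\le C(\delta+\sqrt\varepsilon).
$$

If the training states are independent and Haar-random and $n\ge Cm\log^2n$, then with probability at least $1-2/n$,

$$
\sup_{N\ge1}\left|\frac{\overline{\rm MSE}}{\mathcal B+\mathcal V}-1\right|\le C\sqrt{\frac mn}\,\log n .
$$

*Optimality —* The next example limits how far these results can be improved.

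**Proposition 5.** Split each effect of the tetrahedral qubit POVM into $m/4$ equal parts. For any $\delta$-design with $\delta\le c$, $n\ge m$ and all $p_{i\alpha}>0$,

$$
\liminf_{N\to\infty}\frac{\overline{\rm MSE}}{\mathcal B+\mathcal V}\ge(1-C\delta)\Big(1+\frac{m-4}n\Big).
$$

For Haar-random qubit states, $\delta\to0$ in probability as $n\to\infty$. A law covering all the measurements of this section therefore needs $n/m\to\infty$, and Theorem 4 is optimal up to logarithms in the required $n$. Taking $m=8$ and repeating the four tetrahedral states equally often gives $\delta=0$. This shows that the error $1/(Nn^2)$ in (4) is attained.

## VI. Conclusions and perspectives

The bias–variance law for pseudoinverse training holds at every shot count. For symmetric measurements and Haar-random states, it sets in once the training set exceeds the number of outcomes by logarithmic factors. In this range, nearly singular frequency matrices contribute negligibly to the mean error, so the law holds without regularization.

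We have not optimized the absolute constants or determined which logarithms are necessary. Our methods also leave open the behavior of inverse moments, uniformly in $N$, when $n$ is close to $m$.

# Supplemental Materials

## SM1. Preliminaries

We write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Besides the theorems of Helly, Berry–Esseen and McDiarmid, we use three published inequalities.

* **Matrix Bernstein** [16, Theorem 1.4]. Let $X_i$ be independent centered symmetric $k\times k$ matrices with $\lambda_{\max}(X_i)\le\kappa$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\mathbb P(\lambda_{\max}(\sum_iX_i)\ge t)\le k\exp[-t^2/(2v+2\kappa t/3)]$.
* **Montgomery-Smith** [17]. For i.i.d. $X_1,\dots,X_N$ and $t>0$, $\mathbb P(|X_1|>t)\le3\,\mathbb P(|X_1+\dots+X_N|>t/10)$.
* **Efron–Stein** [18, Theorem 3.1]. If $\Psi$ is a function of independent variables and $\Psi_j$ is any function of all but the $j$-th, then $\operatorname{Var}\Psi\le\sum_j\mathbb E(\Psi-\Psi_j)^2$.

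### SM1.1 Whitened coordinates

Define the commuting matrices

$$
F=D^{-1/2}SD^{-1/2},\qquad J=[I+(N-1)F]^{-1/2},\qquad \Gamma=NJ^2F=I-J^2(I-F).
$$

All three lie between $0$ and $I$. If $\Pi$ projects onto $\operatorname{im}F$, then $\|J\Pi\|=\nu$.

The matrix $W=\sqrt NJD^{-1/2}$ satisfies $W^TW=G^{-1}$. Put

$$
u=Wp_\sigma,\qquad a_i=Wp_i,\qquad \chi_i=\sqrt ND^{-1/2}(\hat p_i-p_i),\qquad \eta_i=J\chi_i,\qquad z_i=W\hat p_i=a_i+\eta_i .
$$

The vectors $u$ and $a_i$ lie in $\operatorname{im}\Pi$. Let $M_i=\mathbb E[\chi_i\chi_i^T]$. From $G\succeq S$ and $\Sigma_i\preceq\operatorname{diag}(p_i)$ we get

$$
|a_i|^2\le K,\qquad \langle a_ia_i^T\rangle=\Gamma,\qquad \|M_i\|\le\Lambda,\qquad \operatorname{tr}M_i\le K,\qquad \langle M_i\rangle=I-F.\tag{S1}
$$

With $f=D^{1/2}w$ we have $D^{1/2}w_N=\Gamma f$ and $s^2=f^TJ^2Ff$. The residuals are

$$
r_i=\bar r_i-\omega^T\chi_i,\qquad \bar r_i=f^T(I-\Gamma)D^{-1/2}p_i,\qquad \omega=\Gamma f/\sqrt N .
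$$

Hence

$$
|\omega|\le s,\qquad \langle\bar r_i^2\rangle=f^TJ^4(I-F)^2Ff\le\nu^2s^2,\qquad \langle\mathbb Er_i^2\rangle\le2s^2.\tag{S2}
$$

Finally, let $H=\langle z_iz_i^T\rangle-I$ and $g=\langle z_ir_i\rangle$. Both are centered, and $\hat L=u^Tg$. Whenever $I+H$ is invertible, the normal equations give

$$
\Delta\hat o=-b_N/N+u^T(I+H)^{-1}g.\tag{S3}
$$

Centering each summand of $g$ gives

$$
g=g_0+Jg_1,\qquad g_0=-\langle a_i\,\omega^T\chi_i\rangle,\qquad g_1=\langle\chi_ir_i-\mathbb E[\chi_ir_i]\rangle.\tag{S4}
$$

### SM1.2 Concentration estimates

**Lemma 1 (One column).**

(a) $\mathbb P(|\chi_i|>(1+t)\sqrt K)\le e^{-t^2}$ for $t\ge0$.

(b) Every real affine function $\varphi$ of $\chi_i$ satisfies $\mathbb E[|\chi_i|^2\varphi^2]\le6K\,\mathbb E\varphi^2$ and $\mathbb E[|z_i|^2\varphi^2]\le14K\,\mathbb E\varphi^2$.

(c) For a fixed symmetric matrix $Q$, $\operatorname{Var}(\chi_i^TQ\chi_i)\le\|Q\|^2(4K^2/N+2\Lambda K)$.

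*Proof.* Drop the index $i$. We have $\chi=N^{-1/2}\sum_{j=1}^NY_j$, where the single-shot vectors $Y_j$ are i.i.d. and centered, with covariance $M$ and $|Y_j|^2\le2K$.

Changing one shot moves $\chi$ by at most $\sqrt{2K/N}$, and $\mathbb E|\chi|\le\sqrt K$. McDiarmid's inequality gives (a).

For (b), expanding in single shots gives

$$
\mathbb E[|\chi|^2(v^T\chi)^2]=\tfrac1N\mathbb E[|Y_1|^2(v^TY_1)^2]+\big(1-\tfrac1N\big)\big(\operatorname{tr}M\;v^TMv+2|Mv|^2\big)\le3K\,v^TMv .
$$

Now write $\varphi=\varphi_0+v^T\chi$, and use $\varphi^2\le2\varphi_0^2+2(v^T\chi)^2$ and $|z|^2\le2K+2|\chi|^2$.

For (c), the diagonal and off-diagonal parts of $N^{-1}\sum_{j,k}Y_j^TQY_k$ are uncorrelated. Their variances are at most $(2K\|Q\|)^2/N$ and $2\operatorname{tr}(QMQM)\le2\|Q\|^2\Lambda K$. ∎

Independence, Lemma 1(b) and (S2) imply

$$
\mathbb E|g|^2+\mathbb E|g_1|^2\le CKs^2/n.\tag{S5}
$$

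**Lemma 2 (Gram matrices).**

(a) The event $\mathcal N=\{\lambda_{\min}(I+H)<1/2\}$ has probability at most $me^{-n/(120K)}$.

(b) If $\varepsilon\le c$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le n^{-10}$ on which

$$
\max_i|z_i|^2\le CK\log n,\qquad \langle r_i^2\rangle\le6s^2,\qquad \|\langle\chi_ia_i^T\rangle\|+\|\langle\chi_i\chi_i^T-M_i\rangle\|+\|H\|\le C\sqrt\varepsilon .
$$

*Proof.* For (a), apply matrix Bernstein to $X_i=(\mathbb E[z_iz_i^T]-z_iz_i^T)/n$ with $t=1/2$. We may take $\kappa=2K/n$ by (S1), and $v=14K/n$ by Lemma 1(b).

For (b), stack $x_i=(a_i,\chi_i)\in\mathbb R^{2m}$, so that $\langle\mathbb E[x_ix_i^T]\rangle\preceq I$. Let $x_i'=x_i\mathbf 1\{|\chi_i|^2\le36K\log n\}$. By Lemma 1(a), $\mathbb P(x_i'\ne x_i)\le n^{-25}$, and truncation changes the second-moment matrix by at most $CKn^{-12}$ in norm.

Apply matrix Bernstein to $\pm(x_i'x_i'^T-\mathbb E[x_i'x_i'^T])/n$, with $\kappa=v=37K\log n/n\le37\varepsilon/\log n$ and $t=C\sqrt\varepsilon\le1$. With probability at least $1-n^{-10}$, no column is truncated and $\|\langle x_ix_i^T-\mathbb E[x_ix_i^T]\rangle\|\le C\sqrt\varepsilon$. The claims follow by taking blocks and using $z_i=(I\ \ J)x_i$ and (S2). ∎

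## SM2. Nearly singular realizations

This section proves Theorem 1. Let $A=N\hat P$ be the count matrix, with columns $A_i$, and put

$$
Z=\|\hat P^+\|/\sqrt N=\sqrt N\,\|A^+\| .
$$

Each column of $A$ sums to $N$, so $\|A^Tv\|_\infty\le N\|v\|_\infty$ for all $v$.

### SM2.1 Two auxiliary lemmas

**Lemma 3 (Integer rows).**

(a) If $v$ is supported on a set of at most $k$ linearly independent rows of $A$, then $\|v\|_\infty\le kN^{k-1}\|A^Tv\|_\infty$.

(b) Some $v$ supported on linearly independent rows has $\|v\|_\infty=1$ and $\|A^Tv\|_\infty\le\sqrt m/\|A^+\|$. Consequently $\|A^+\|\le m^{3/2}N^{m-1}$.

*Proof.* For (a), choose columns that form an invertible square submatrix with these rows. Its determinant is a nonzero integer, and its cofactors are at most $N^{k-1}$ in modulus by Hadamard's inequality. Cramer's rule gives the claim.

For (b), let $A'$ consist of a maximal independent set of rows. Then $A'^TA'\preceq A^TA$, and the two matrices have equal rank. The smallest singular value of $A'$ is therefore at most $1/\|A^+\|$. Rescale the corresponding left singular vector. ∎

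**Lemma 4 (Uniform small-ball bound).** Let $\mathcal C\subset\mathbb R^m$ be a closed convex set contained in a subspace of dimension at most $k\le n$. For $t\ge0$,

$$
\mathbb P\big(\exists v\in\mathcal C:\|A^Tv\|_\infty\le t\big)\le n^k\max_{|\mathcal T|=k}\ \sup_{v\in\mathcal C}\ \prod_{i\notin\mathcal T}\mathbb P(|v^TA_i|\le t).
$$

*Proof.* On the event in question, let $v^*$ be the unique shortest vector of $\mathcal C$ lying in all the slabs $\{|v^TA_i|\le t\}$. These slabs and the convex set $\mathcal C\cap\{|v|<|v^*|\}$ have no common point. By Helly's theorem, some $k+1$ of these sets have no common point. They are not all slabs, since every slab contains $v^*$.

Thus, for some $\mathcal T$ of size $k$, $v^*$ is the shortest vector of $\mathcal C$ in the slabs indexed by $\mathcal T$. That vector is determined by $(A_i)_{i\in\mathcal T}$. Condition on those columns, use independence of the others, and sum over $\mathcal T$. ∎

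### SM2.2 A coarse bound independent of the shot count

**Lemma 5.** Under the hypothesis of Theorem 1, with $C_\star$ sufficiently large, $\|Z\|_{L^{2q}}\le\exp(C_1\log^2n)$. The absolute constant $C_1$ does not depend on $C_\star$.

*Proof for $N\le n^8$.* Set $B=40N$ and $\ell_0=\lceil\log_2m\rceil$. We claim that for every integer $k\ge1$,

$$
\mathbb P\big(\|A^+\|>\sqrt m\,B^{k+\ell_0}\big)\le e^{-kn/(6K)}.\tag{S6}
$$

On this event, Lemma 3(b) gives a vector $v$ with $\|v\|_\infty=1$ and $\|A^Tv\|_\infty<B^{-k-\ell_0}$. Let $v'$ retain its $k$ largest coordinates in modulus, or all of them if there are fewer. Lemma 3(a) applied to $v'$ yields

$$
N\|v-v'\|_\infty\ge\|A^Tv'\|_\infty-\|A^Tv\|_\infty\ge\frac1{kN^{k-1}}-B^{-k-\ell_0}\ge\frac1{2kN^{k-1}} .
$$

So more than $k$ coordinates of $v$ have modulus at least $B^{-k}$.

Let $m_j$ count the coordinates of modulus at least $B^{-j}$. Since $m_j\le m\le2^{\ell_0}$, some $j\in\{k,\dots,k+\ell_0-1\}$ has $m_{j+1}\le2m_j$. Delete the coordinates of $v$ with modulus below $B^{-j-1}$, and multiply the result by $B^j$. The new vector $v''$ has $\ell=m_j>k$ coordinates of modulus at least one and at most $\ell$ further nonzero coordinates. It also satisfies

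$$
\|A^Tv''\|_\infty\le B^j\big(B^{-k-\ell_0}+NB^{-j-1}\big)\le(1+N)/B\le1/20 .
$$

We now bound the probability that such a vector exists for a given $\ell$. There are at most $(2m)^{2\ell}$ choices for the set $\mathcal I$ of large coordinates, their signs, and the set of further allowed coordinates. Each choice defines a closed convex set in dimension at most $2\ell$, through the constraints $\pm x_\alpha\ge1$ for $\alpha\in\mathcal I$.

For a fixed $x$ in this set, $x^TA_i$ is a sum of $N$ i.i.d. variables. Each exceeds $1/2$ in modulus with probability at least $\pi_i=\sum_{\alpha\in\mathcal I}p_{i\alpha}$. Montgomery-Smith's inequality gives

$$
\mathbb P(|x^TA_i|\le1/20)\le1-\pi_i/3\le e^{-\pi_i/3}.
$$

We have $\pi_i\le1$ and $\sum_i\pi_i\ge n\ell/K$. By Lemma 4, the probability for a given $\ell$ is at most

$$
(2m)^{2\ell}n^{2\ell}e^{-(n\ell/K-2\ell)/3}\le e^{-\ell n/(6K)} .
$$

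Summing over $\ell>k$ proves (S6).

Since $\log B\le9\log n$ and $n/K\ge C_\star q\log^2n$, we have $B^{2q}e^{-n/(6K)}\le1/2$. Therefore

$$
\mathbb E\|A^+\|^{2q}\le\big(\sqrt m\,B^{\ell_0+1}\big)^{2q}\sum_{k\ge0}B^{2qk}e^{-kn/(6K)}\le2\big(\sqrt m\,B^{\ell_0+1}\big)^{2q}.
$$

The lemma follows in this case, because $N\le n^8$ and $\ell_0=O(\log n)$.

*Proof for $N>n^8$.* Let $\zeta=\min_{\|v\|_\infty=1}\|A^Tv\|_\infty$. Fix an outcome $\alpha$, and consider the convex set $\{v:v_\alpha=1,\ \|v\|_\infty\le1\}$. Since $p_{i\alpha}\le\Lambda\bar p_\alpha$, at least $n/(2\Lambda)$ indices satisfy $p_{i\alpha}\ge\bar p_\alpha/2$.

For such an index, for $v$ in this set, and for $1\le t\le\sqrt N$, we claim

$$
\mathbb P(|v^TA_i|\le t)\le Ct\sqrt{K/N}\le nt/\sqrt N .\tag{S7}
$$

Indeed, $v^TA_i$ is a sum of $N$ independent copies of a variable $X\in[-1,1]$ with $\mathbb P(X=1)\ge1/(2K)$. If $\mathbb EX\ge1/2$, Chebyshev's inequality gives the bound $16/N$. Otherwise $\operatorname{Var}X\ge1/(8K)$ and $\mathbb E|X-\mathbb EX|^3\le2\operatorname{Var}X$, and Berry–Esseen gives (S7).

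Put $h=\lceil n/(2\Lambda)\rceil-m$, so that $h\ge8qm$ for large $C_\star$. Lemma 4 and a union bound over $\alpha$ give

$$
\mathbb P(\zeta\le t)\le mn^m\big(nt/\sqrt N\big)^h\le\big(n^2t/\sqrt N\big)^h\qquad(t\ge1),
$$

the case $t>\sqrt N$ being trivial.

By Lemma 3(b), $\zeta\le\sqrt{mN}/Z$. Hence $\mathbb P(Z>x,\ \zeta>1)\le(n^3/x)^h$, and integration gives $\mathbb E[Z^{2q}\mathbf 1_{\zeta>1}]\le2n^{6q}$. The event $\{\zeta\le1\}$ has probability at most $N^{-h/4}$, and Lemma 3(b) gives $Z\le N^m$ there. It contributes at most $N^{2qm-h/4}\le1$. Thus $\|Z\|_{L^{2q}}\le2n^3$. ∎

*Proof of Theorem 1.* Outside $\mathcal N$ we have $\hat P\hat P^T\succeq nG/2\succeq nD/(2N)$, so $Z\le\sqrt{2K/n}$. By Cauchy–Schwarz and Lemmas 2(a) and 5,

$$
\|Z\mathbf 1_{\mathcal N}\|_{L^q}\le e^{C_1\log^2n}\big(me^{-n/(120K)}\big)^{1/(2q)}\le1/n
$$

when $C_\star$ is large. The two bounds sum to at most $2\sqrt{K/n}$. ∎

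## SM3. Control of the remainder

This section proves Theorem 2. We assume $\varepsilon\le c$ throughout, so Theorem 1 applies with $q=8$.

### SM3.1 Exceptional realizations

**Lemma 6.** $\|\Delta\hat o+b_N/N\|_{L^4}+\|\hat L\|_{L^4}\le CK^{3/2}s|u|$.

*Proof.* Let $\Phi=1+\langle|\chi_i|^2\rangle$. Then $\|\Phi\|_{L^8}\le CK$ by Lemma 1(a), and $\langle r_i^2\rangle\le2s^2\Phi$ by (S2).

Write $r=(r_i)_i$. For every realization, $\Delta\hat o+b_N/N=v^Tp_\sigma$, where

$$
v=(\hat P^+)^Ty-w_N=(\hat P^+)^Tr-(I-\hat P\hat P^+)w_N .
$$

The last two terms are orthogonal, and $|w_N|^2\le KN|\omega|^2\le KNs^2$. Hence $|v|^2/N\le nZ^2\langle r_i^2\rangle+Ks^2$.

Also $\hat P^Tv=\hat P^+\hat Pr$, so $\langle(v^T\hat p_i)^2\rangle\le\langle r_i^2\rangle$. Using $|\hat p_i-p_i|^2\le|\chi_i|^2/N$, we obtain

$$
v^TGv\le\langle(v^Tp_i)^2\rangle+\frac{|v|^2}N\le2\langle r_i^2\rangle+\frac{2\Phi|v|^2}N\le Cs^2\Phi^2(K+nZ^2).
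$$

Hölder's inequality and Theorem 1 give $\|v^TGv\|_{L^2}\le CK^3s^2$. The first bound follows from $(v^Tp_\sigma)^2\le|u|^2\,v^TGv$. The second follows from $|g|^2\le\langle|z_i|^2\rangle\langle r_i^2\rangle\le CKs^2\Phi^2$. ∎

Since $K\le n$ and $\varepsilon\ge1/n$, Lemma 6 implies

$$
\mathbb E_\sigma\mathbb E[\hat R^2\mathbf 1_{\mathcal G^c}]\le CK^3s^2\tau\,n^{-5}\le Cs^2\tau\varepsilon/n .\tag{S8}
$$

### SM3.2 Leave-one-out estimates

For a set $\mathcal I$ of at most two indices, let $Q_{\mathcal I}$ be the inverse of $n^{-1}\sum_{j\notin\mathcal I}z_jz_j^T$ if this matrix is at least $I/2$, and zero otherwise. Put

$$
\theta_{\mathcal I}=Q_{\mathcal I}\,\frac1n\sum_{j\notin\mathcal I}z_jr_j,\qquad \theta=\theta_\emptyset,\qquad \hat r_i=r_i-z_i^T\theta,\qquad k_i=\frac{\eta_i^TQ_iz_i}n .
$$

We abbreviate the subscripts $\{i\}$ and $\{i,j\}$ to $i$ and $ij$. The pair $(Q_{\mathcal I},\theta_{\mathcal I})$ does not depend on the columns in $\mathcal I$. It always satisfies $\|Q_{\mathcal I}\|\le2$ and $|\theta_{\mathcal I}|^2\le2\langle r_j^2\rangle$.

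On $\mathcal G$ we have $\|H\|\le1/4$ and $|z_i|^2/n\le1/8$, so every $Q_{\mathcal I}$ is a true inverse. There $\hat R=u^T(\theta-g)$ and $|\theta|\le2|g|$. Subtracting normal equations gives

$$
\theta-\theta_i=\frac{Q_iz_i\hat r_i}n,\qquad \theta_i-\theta_{ij}=\frac{Q_{ij}z_j(r_j-z_j^T\theta_i)}n .\tag{S9}
$$

Least squares does not increase the sum of squared residuals. Therefore, on $\mathcal G$,

$$
\sum_j\hat r_j^2\le6ns^2,\qquad \sum_{j\ne i}(r_j-z_j^T\theta_i)^2\le6ns^2.\tag{S10}
$$

Set $\gamma=\sqrt{\varepsilon/n}+\varepsilon/\sqrt N$.

**Lemma 7.** We have $0\le\mathbb Ek_i\le2K/n$ and $\operatorname{Var}k_i\le C\gamma^2$.

*Proof.* Write $nk_i=\chi_i^TJQ_ia_i+\chi_i^TJQ_iJ\chi_i$, and condition on the other columns. The conditional mean of $k_i$ is

$$
\Psi=\operatorname{tr}(Q_iJM_iJ)/n\in[0,2K/n].
$$

By (S1) and Lemma 1(c), the conditional variance is at most $C(\Lambda K+K^2/N)/n^2\le C\gamma^2$.

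For $j\ne i$, define $\Psi_j$ by replacing $Q_i$ with $Q_{ij}$. On $\mathcal G$ we have $Q_{ij}-Q_i=Q_{ij}z_jz_j^TQ_i/n$, so $|\Psi-\Psi_j|\le4\Lambda|z_j|^2/n^2\le C\varepsilon/n$. Outside $\mathcal G$, $|\Psi-\Psi_j|\le1$. Efron–Stein gives $\operatorname{Var}\Psi\le C\varepsilon^2/n+n^{-9}\le C\gamma^2$. ∎

**Lemma 8.** For a deterministic matrix $U$ with columns $U_1,\dots,U_n$,

$$
\mathbb E\Big|\frac1{\sqrt n}\sum_iU_i\,\eta_i^T\theta_i\Big|^2\le Cs^2\|U\|_F^2\,\frac\varepsilon n .
$$

*Proof.* For $i\ne j$, put $d_{ij}=\eta_i^T(\theta_i-\theta_{ij})$. Then

$$
\mathbb E[(\eta_i^T\theta_i)(\eta_j^T\theta_j)]=\mathbb E[d_{ij}d_{ji}].
$$

To see this, expand the right-hand side. Each of the three terms containing $\theta_{ij}$ vanishes after averaging over column $i$ or column $j$.

We have $2|U_i||U_j||d_{ij}d_{ji}|\le|U_i|^2d_{ij}^2+|U_j|^2d_{ji}^2$ and $\mathbb E[\eta_i\eta_i^T]\preceq\Lambda I$. It follows that

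$$
\mathbb E\Big|\sum_iU_i\,\eta_i^T\theta_i\Big|^2\le\Lambda\sum_i|U_i|^2\,\mathbb E\Big[|\theta_i|^2+\sum_{j\ne i}|\theta_i-\theta_{ij}|^2\Big].
$$

On $\mathcal G$, (S9) and (S10) bound the bracket by $8|g|^2+Cs^2K\log n/n$. Outside $\mathcal G$, it is at most $Cns^2\Phi$, which contributes at most $CKs^2n^{-4}$ to the expectation. By (S5), the expectation is at most $Cs^2K\log n/n$. Finally, $\Lambda K\log n/n\le\varepsilon$. ∎

### SM3.3 Closing the estimate

Write $\|x\|_{\mathcal G}=\|x\mathbf 1_{\mathcal G}\|_{L^2}$ for random vectors. For deterministic matrices, define the norm

$$
[T]=\gamma\|T\|_F+\varepsilon\nu\|T\| ,
$$

which satisfies $[TT']\le[T]\,\|T'\|$.

Let $\mathsf A=n^{-1/2}(a_1\ \cdots\ a_n)$, so that $\|\mathsf A\|\le1$. Let $\xi\in\mathbb R^n$ have entries $\xi_i=\eta_i^T\theta/\sqrt n$. Define the finite number

$$
X=\sup\big\{\|U\xi\|_{\mathcal G}:\ U\in\mathbb R^{m\times n},\ [U]\le1\big\}.
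$$

We first bound the remainder in terms of $X$, and then bound $X$ in terms of itself.

*Reduction to $X$ —* Let $T\in\mathbb R^{m\times m}$ satisfy $T=T\Pi$, so that $\|TJ\|\le\nu\|T\|$. On $\mathcal G$ we have $\theta-g=-H\theta$, where

$$
H=\langle a_i\eta_i^T\rangle+J\big(\langle\chi_ia_i^T\rangle+\langle\chi_i\chi_i^T-M_i\rangle J\big).
$$

The first term contributes $T\mathsf A\xi$ to $TH\theta$. By Lemma 2(b), the second contributes a vector of length at most $C\nu\sqrt\varepsilon\,\|T\|\,|g|$. Using (S5), we obtain

$$
\|T(\theta-g)\|_{\mathcal G}\le(X+Cs)\,[T].\tag{S11}
$$

Equations (S4) and (S5) also give $\|Tg\|_{L^2}\le s\sqrt{\Lambda/n}\,\|T\|_F+C\nu s\|T\|$. Since $K/n\le\varepsilon$ and $(K/n)\sqrt{\Lambda/n}\le\gamma$, it follows that

$$
\frac Kn\,\|T\theta\|_{\mathcal G}\le(\varepsilon X+Cs)\,[T].\tag{S12}
$$

*Bound on $X$ —* Fix $U$ with $[U]\le1$. On $\mathcal G$, (S9) gives $\eta_i^T\theta=\eta_i^T\theta_i+k_i\hat r_i$. Hence

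$$
U\xi=\frac1{\sqrt n}\sum_iU_i\,\eta_i^T\theta_i+\frac1{\sqrt n}\sum_iU_i(k_i-\mathbb Ek_i)\hat r_i+\frac1{\sqrt n}\sum_iU_i(\mathbb Ek_i)\hat r_i .
$$

The first sum has $\|\cdot\|_{\mathcal G}$-norm at most $Cs$ by Lemma 8.

By Cauchy–Schwarz and (S10), the squared length of the second sum is at most $6s^2\sum_i|U_i|^2(k_i-\mathbb Ek_i)^2$. Its norm is therefore at most $Cs$ by Lemma 7.

For the third sum, set $U'=U\operatorname{diag}\big(n\,\mathbb Ek_i/(2K)\big)$. Lemma 7 gives $[U']\le1$. Substituting $\hat r_i=\bar r_i-\omega^T\chi_i-a_i^T\theta-\eta_i^T\theta$ turns this sum into

$$
\frac{2K}n\left(\frac1{\sqrt n}\sum_iU_i'\bar r_i-\frac1{\sqrt n}\sum_iU_i'\,\omega^T\chi_i-U'\mathsf A^T\theta-U'\xi\right).
$$

The four terms in parentheses are controlled as follows.

1. The first has length at most $\nu s\|U'\|$, by (S2).
2. The second has $L^2$ norm at most $s\sqrt{\Lambda/n}\,\|U'\|_F$, by independence.
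3. The third is covered by (S12), because $T=U'\mathsf A^T$ satisfies $T=T\Pi$ and $[T]\le1$.
4. The fourth has norm at most $X$, by definition.

Including the prefactor, the third sum has norm at most $Cs+4\varepsilon X$. Taking the supremum over $U$ gives $X\le Cs+4\varepsilon X$. For $c\le1/8$, this implies $X\le Cs$.

*Proof of Theorem 2.* Take $T=(\mathbb E_\sigma[uu^T])^{1/2}$. Then $T=T\Pi$, $\|T\|_F^2=\tau$ and $\|T\|^2=\tau_*$. By (S11),

$$
\mathbb E_\sigma\mathbb E[\hat R^2\mathbf 1_{\mathcal G}]=\|T(\theta-g)\|_{\mathcal G}^2\le Cs^2\big(\gamma^2\tau+\varepsilon^2\nu^2\tau_*\big).
$$

Adding (S8) proves (3). The single-state bound follows from $1/N\le\nu^2$, $\mathbb E\hat L=0$ and the triangle inequality in $L^2$. ∎

## SM4. Expansion at fixed dimension

*Comparison of hypotheses —* Reference [3] fixes the POVM and the observable, and hence $w$. It assumes $S\succeq\kappa_{11}I$ on $\operatorname{im}P$, and $v^T\bar\Sigma v\ge\kappa_{22}|v|^2$ on the orthogonal complement. Both constants are necessarily at most one.

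The first assumption gives $p_i^TS^+p_i\le1/\kappa_{11}$. It also gives $\lambda\ge\kappa_{11}$, because $F$ has the same nonzero spectrum as $S^{1/2}D^{-1}S^{1/2}\succeq S$.

Split any $v$ as $v_1+v_2$ along the two subspaces, and put $x=(v^TDv)^{1/2}$. Then $\sqrt{\kappa_{11}}|v_1|\le x$ and $\sqrt{\kappa_{22}}|v_2|\le x+|v_1|$. Hence $|v|^2\le5x^2/(\kappa_{11}\kappa_{22})$, and so $K\le5/(\kappa_{11}\kappa_{22})$.

*Proof of Theorem 3.* Since $m,\Lambda\le K_0$, we have $\varepsilon\le c$ for $n\ge n_0(K_0)$. Also $\nu^2\le1/(N\lambda_0)$. The formulas of Sec. SM1.1 therefore give

$$
|u|,\ |a_i|,\ b_N=O(1),\qquad |Ju|,\ |Ja_i|,\ |\omega|,\ s=O(N^{-1/2}),\qquad \bar r_i=O(N^{-1}).\tag{S13}
$$

By Lemma 1(a), each entry of $H$ and of $\sqrt Ng$ is an average of independent centered variables whose moments are bounded uniformly in $N$. The expectation of a product of $k$ such entries is $O(n^{-\lceil k/2\rceil})$, because a term vanishes unless each of its column indices occurs at least twice.

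Outside $\mathcal N$, insert $(I+H)^{-1}=I-H+H^2-(I+H)^{-1}H^3$ into (S3). On $\mathcal N$, use Lemmas 2(a) and 6 with Cauchy–Schwarz. This gives

$$
\Delta\hat o+\frac{b_N}N=\hat L-u^THg+u^TH^2g+\hat R',\qquad \|\hat R'\|_{L^2}=O(N^{-1/2}n^{-2}).
$$

By independence, $\mathbb E[u^THg]=c_N/(Nn)$. The product estimate now yields

$$
\mathbb E\Big[\Delta\hat o+\frac{b_N}N\Big]=-\frac{c_N}{Nn}+O\Big(\frac1{\sqrt N\,n^2}\Big),\qquad \mathbb E\Big[\Big(\Delta\hat o+\frac{b_N}N\Big)^2\Big]=\mathbb E[\hat L^2]+O\Big(\frac1{Nn^2}\Big).
$$

These two identities imply (4).

Next, the third moments of $\chi_i$ are $N^{-1/2}$ times those of a single shot. Expanding $z_i=a_i+J\chi_i$ and using (S13), we find

$$
\frac{c_N}N=\big\langle u^T\mathbb E\big[(z_iz_i^T-\mathbb E[z_iz_i^T])z_ir_i\big]\big\rangle=-\big\langle(u^Ta_i)\,\mathbb E\big[|J\chi_i|^2\,\omega^T\chi_i\big]\big\rangle+O(N^{-1})=O(N^{-1}).
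$$

Thus $c_N=O(1)$.

Finally, up to an additive constant, $(u^Tz_i)r_i$ equals

$$
-(u^Ta_i)\,\omega^T\chi_i-(u^TJ\chi_i)(\omega^T\chi_i)+\bar r_i\,u^TJ\chi_i .
$$

These terms have sizes $N^{-1/2}$, $N^{-1}$ and $N^{-3/2}$. The covariance of the first two involves a third moment and is $O(N^{-2})$. Hence

$$
n\,\mathbb E[\hat L^2]=\frac1N\big\langle(u^Ta_i)^2\,w_N^T\Sigma_iw_N\big\rangle+O(N^{-2}).
$$

On the solutions of $P^Tv=y$, the form $v^TSv$ is constant. So $w_{\rm eff}$ also minimizes $v^TDv$ there, which gives $D^{1/2}w_{\rm eff}=\Pi f$. Since $\|\Pi-\Gamma\|\le\nu^2$, we have $w_N=w_{\rm eff}+O(N^{-1})$. Therefore $\mathbb E[\hat L^2]=V_N/(Nn)+O(N^{-2}n^{-1})$, and (5) follows. ∎

## SM5. Symmetric measurements

### SM5.1 Proof of Theorem 4

Write $x\approx x'$ for equality up to a factor $1+O(\delta)$ with absolute constants. For matrices, this is meant in the positive semidefinite order.

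*Geometry —* The 2-design identities [3, Secs. SM1 and SM5] show that the nonzero eigenvalues of $mS_0$ are $1$, once, and $(d+1)^{-2}$, with multiplicity $d^2-1$. They also give $p^TS_0^+p=d^2$ for the probability vector of any pure state, and $(S_0)_{\alpha\alpha}\le2/m^2$.

Since $\bar p=S\mathbf 1$ and $\mathbf 1^TS_0\mathbf 1=1$, the design condition implies $|m\bar p_\alpha-1|\le\sqrt2\,\delta$. Thus $D\approx I/m$ and $K\le2m$.

The unit vector $\sqrt{\bar p}$ is an eigenvector of $F$ with eigenvalue one. By the min–max principle, the other $d^2-1$ nonzero eigenvalues are $\approx(d+1)^{-2}$. On their eigenvectors, $\Gamma\approx\beta$ and $I-\Gamma\approx1-\beta$. Moreover, $\nu^2\approx(d+1)^2/[N+d(d+2)]$.

*Change of ensembles —* The error $\mathbb E[\Delta\hat o^2]$ is a nonnegative quadratic form in each of $p_\sigma$ and $y$. Their second moments are $S_0\approx S$ and $(m/d^2)P^TP\approx d^{-2}P^TD^{-1}P$, respectively.

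At the cost of a factor $1+O(\delta)$, we may therefore draw $\sigma$ uniformly from the training set and draw $f$ independently with second moment $I/d^2$. An overline now denotes these averages. Then

$$
\overline{uu^T}=\Gamma,\qquad \tau=\operatorname{tr}\Gamma\approx1+(d^2-1)\beta,\qquad \tau_*=1,\qquad \overline{s^2}=\frac{\tau}{d^2N}.
$$

*Leading terms —* The squared bias is $\overline{b_N^2}/N^2=d^{-2}\operatorname{tr}[F(I-\Gamma)^2]\approx\mathcal B$.

Write $a_i=\Gamma^{1/2}\phi_i$, where $\phi_i=(F^+)^{1/2}D^{-1/2}p_i$. The component of $\phi_i$ along $\sqrt{\bar p}$ is one, and $|\phi_i|^2=p_i^TS^+p_i\approx d^2$. Hence $a_i^T\Gamma a_i\approx1+(d^2-1)\beta^2$ for every $i$. For $\hat L_0=u^Tg_0$, using $\langle M_i\rangle=I-F$, we get

$$
\overline{\mathbb E\hat L_0^2}=\frac{\big\langle(a_i^T\Gamma a_i)\operatorname{tr}(\Gamma^2M_i)\big\rangle}{d^2Nn}\approx\beta^2\mathcal V .
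$$

*Corrections —* The quantity $\mathcal B$ is comparable to $\nu^4/d^2$, and $\tau^2\le d^2\operatorname{tr}\Gamma^2$. The preceding formulas therefore give

$$
\frac\tau N\le C\nu^2,\qquad \nu^2\,\overline{s^2}\le C\mathcal B,\qquad \frac{\tau\,\overline{s^2}}n\le C\mathcal V .
$$

Theorem 2 now yields $\overline{\mathbb E\hat R^2}\le C(\varepsilon\mathcal V+\varepsilon^2\mathcal B)$. By (S4) and (S5),

$$
\overline{\mathbb E(\hat L-\hat L_0)^2}\le C\nu^2\,\overline{s^2}\,K/n\le C\varepsilon\mathcal B .
$$

Since $1-\beta\le C\nu^2$ and $d^2\le m\le K$, we also have

$$
(1-\beta^2)\mathcal V\le\frac{C\nu^2\tau}{Nn}=\frac{Cd^2}n\,\nu^2\,\overline{s^2}\le C\varepsilon\mathcal B .
$$

Thus $-b_N/N+\hat L_0$ has mean square $[1+O(\delta+\varepsilon)](\mathcal B+\mathcal V)$. Its difference from $\Delta\hat o$ has mean square at most $C\varepsilon(\mathcal B+\mathcal V)$. Cauchy–Schwarz proves the first assertion.

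*Haar-random training states —* The vectors $(S_0^+)^{1/2}p_i$ are i.i.d. and isotropic in a space of dimension $d^2$, with squared length $d^2$. By matrix Bernstein, the states form a $\delta$-design with $\delta=3d\sqrt{\log n/n}$, except with probability at most $2d^2n^{-3}\le1/n$.

Also $\mathbb P(mp_{i\alpha}>t)=(1-t/d)_+^{d-1}\le e^{-t/2}$. A union bound gives $\max_{i,\alpha}mp_{i\alpha}\le6\log n$, except with probability at most $1/n$.

When both events occur, $\Lambda\le12\log n$ and $\varepsilon\le26m\log^2n/n$. Neither event depends on $N$, which proves the second assertion. ∎

### SM5.2 Proof of Proposition 5

We use the changed ensembles of Sec. SM5.1. Here $\operatorname{im}\Pi$ consists of the vectors that are constant on each of the four groups of outcomes. Every $M_i$ commutes with $\Pi$ and is positive definite on $\ker\Pi$.

As $N\to\infty$, the $\chi_i$ converge jointly in law to independent centered Gaussian vectors $\chi_i^\infty$ with covariances $M_i$. Also $J\to I-\Pi$, $\Gamma\to\Pi$ and $b_N/\sqrt N\to0$. Hence $(z_i,\sqrt Nr_i)$ converges in law to

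$$
z_i^\infty=\phi_i+(I-\Pi)\chi_i^\infty,\qquad r_i^\infty=-f^T\Pi\chi_i^\infty .
$$

The limiting residuals are independent of the limiting regressors. The four group probabilities of a pure qubit state have squares summing to $1/3$, so

$$
\overline{\mathbb E(r_i^\infty)^2}=\operatorname{tr}(\Pi M_i)/4\approx2/3 .
$$

Since $n\ge m$, the inverse $Q=\langle z_i^\infty z_i^{\infty T}\rangle^{-1}$ exists almost surely. Equation (S3), the continuous mapping theorem and Fatou's lemma give

$$
\liminf_{N\to\infty}N\,\overline{\rm MSE}\ge(1-C\delta)\,\frac2{3n}\,\mathbb E\operatorname{tr}(\Pi Q).
$$

Let $\Pi'$ project onto the row space of the matrix with columns $(I-\Pi)\chi_i^\infty$. It has rank $m-4$. Flipping the sign of one column preserves the law of that matrix, so $\mathbb E\Pi'$ is diagonal.

Put $\mathsf A_\infty=n^{-1/2}(\phi_1\ \cdots\ \phi_n)$. By the Schur complement formula, $\Pi Q\Pi$ is the inverse, on the four-dimensional space $\operatorname{im}\Pi$, of $\Theta=\mathsf A_\infty(I-\Pi')\mathsf A_\infty^T$. Since $|\phi_i|^2\approx4$,

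$$
\mathbb E\operatorname{tr}\Theta=4-\frac1n\sum_i|\phi_i|^2\,\mathbb E\Pi'_{ii}\le4\Big[1-(1-C\delta)\frac{m-4}n\Big].
$$

The inequality $\operatorname{tr}\Theta^{-1}\ge16/\operatorname{tr}\Theta$ and Jensen's inequality give

$$
\mathbb E\operatorname{tr}(\Pi Q)\ge4\Big[1+(1-C\delta)\frac{m-4}n\Big].
$$

The claim follows because $N(\mathcal B+\mathcal V)\to8/(3n)$. ∎
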